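# Traps and Barriers in the Bayes Regret of SoftElim

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftElim is a softmax bandit policy whose exploration parameter $\theta$ is meant to be tuned by gradient ascent, starting from $\theta = 1$. We study the shape of its $n$-round Bayes regret for rewards in $[0,1]$ and priors that may depend on $n$. We construct a prior on two $2$-armed instances where every small $\theta$ has regret at most $1$, but gradient flow from $\theta = 1$ never gets below regret $\tilde\Omega(n^{1/3})$. More generally, for $1 \le g \le \sqrt{n/\log n}$, the flow can be trapped at $\tilde\Omega((ng)^{1/3})$ when regret $g$ is available. This rate is tight for continuous paths that may raise the regret by a polylogarithmic factor, provided that the number of arms is fixed and regret $g$ is attained at two parameters a prescribed polylogarithmic factor apart. We also characterize the possible regret exponents in $[0,1]$. Regrets $n^{\rho_1+o(1)}, \dots, n^{\rho_k+o(1)}$ can occur at some increasing, polynomially separated parameters in $(0,1]$ if and only if $2\rho_j \le 1 + \rho_i$ for all $i < j$.

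## 1 Introduction

A policy for a *stochastic bandit* [14] must decide how long to keep trying arms that look bad. Most policies control this with an exploration parameter, and the value that theory recommends is rarely the best one for a given application. Boutilier et al. [6] proposed to learn the parameter from sampled problem instances. Their algorithm, GradBand, applies gradient ascent to the *Bayes reward*, the expected reward under a prior over instances.

This raises the question of what a local method can find. Boutilier et al. prove that the Bayes reward of explore-then-commit is concave for every prior over $2$-armed Gaussian bandits. For their softmax policy SoftElim, they observe a unimodal curve in an experiment, and leave convergence guarantees open. Unimodality is natural to expect. Too little exploration loses the best arm, too much wastes pulls, and the optimum should lie in between.

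We show that this picture is wrong for SoftElim, and determine how wrong it can be. Throughout, rewards are in $[0,1]$ and the prior may depend on the horizon $n$. We make four contributions.

First, we give a single $2$-armed instance whose regret goes from $O(1)$ up to $\Omega(\sqrt n)$, and back down to $O(\log n)$, as exploration increases.

Second, we turn such instances into traps. For any $1 \le g \le \sqrt{n/\log n}$, there is a prior where all small parameters have Bayes regret at most $g$, while gradient flow from $\theta = 1$ keeps regret $\tilde\Omega((ng)^{1/3})$. At a polynomial loss in this bound, the barrier around the trap can be made polynomially high. A shallow trap exists even with Bernoulli rewards.

Third, we prove an inequality that bounds the regret at any $\theta \le 1$ in terms of the regret at any sufficiently smaller parameter. It holds for all priors and any number of arms. It implies that the rate $(ng)^{1/3}$ is tight for a fixed number of arms, once polylogarithmic barriers may be crossed and the good parameters span a polylogarithmic range.

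Finally, we characterize the regret exponents in $[0,1]$ that can occur at polynomially separated parameters in $(0,1]$. In particular, there can be any fixed number of wells of regret $O(\log n)$, separated by barriers of regret $\Omega(\sqrt n)$.

## 2 Setting

We follow the setting of [6]. There are $K \ge 2$ arms and $n$ rounds. In problem instance $P$, arm $j$ has i.i.d. rewards in $[0,1]$, with mean $\mu_j$, variance $\sigma_j^2$, and gap $\Delta_j = \max_k \mu_k - \mu_j$. Only one reward is observed per round. So we may draw an independent reward sequence for each arm in advance, and reveal its next entry whenever the arm is pulled. Let $x_{j,s}$ be the average of the first $s$ entries for arm $j$.

SoftElim with parameter $\theta > 0$ starts by pulling every arm once. In any later round, let $T_j$ be the number of earlier pulls of arm $j$, and let $M = \max_j x_{j,T_j}$. The policy pulls arm $j$ with probability
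$$
p_j = \frac{\exp[-S_j/\theta]}{\sum_{k=1}^K \exp[-S_k/\theta]}\,, \qquad S_j = 2\,T_j\,(M - x_{j,T_j})^2\,.
$$
An arm that attains $M$ is a *leader*. A leader has $S_j = 0$, and thus
$$
K^{-1}\exp[-S_j/\theta] \le p_j \le \exp[-S_j/\theta] \quad \text{for all } j\,. \tag{1}
$$

Let $N_j(\theta)$ be the expected number of pulls of arm $j$ in instance $P$. The regret in $P$ is $R(P;\theta) = \sum_j \Delta_j N_j(\theta)$. The *Bayes regret* $R(\theta)$ is its average over $P$ drawn from a prior. Maximizing the Bayes reward is the same as minimizing $R(\theta)$.

We write $c$ and $C$ for positive absolute constants, and $Q$ for a factor of the form $(K\log n)^C$. Their values may change between occurrences. We always assume that $n \ge \max\{K, n_0\}$ for a large absolute constant $n_0$.

At $\theta = 1$, SoftElim is Maillard sampling [15] with sub-Gaussian parameter $1/4$. We use the following bound of Bian and Jun [5, Theorem 2], whose proof treats each suboptimal arm separately:
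$$
\Delta_j N_j(1) \le C \min\{n\Delta_j,\ \Delta_j^{-1}\log n\}\,. \tag{2}
$$

The experiments in [6] start at $\theta = 1$. For a *tolerance* $B \ge 1$, we define the *basin* $\mathcal B(B)$ as the connected component of $\{\theta > 0 : R(\theta) \le B\,R(1)\}$ that contains $1$. It consists of the parameters that a continuous path can reach without exceeding $B$ times the initial regret. Gradient flow, the exact-gradient and small-step form of GradBand, stays in $\mathcal B(1)$. This remains true under any smooth reparameterization of $\theta$.

## 3 Lower Bounds

### 3.1 Jackpot Instance

Let $m \in [2, n/72]$ be an integer and $q = 1/m$. Let $0 < J \le 1/2$ and $0 < a \le qJ/8$. The *jackpot instance* $P(q,J,a)$ has two arms:

- Arm $1$ pays $1$ with probability $q$, and $a$ otherwise.
- Arm $2$ pays $J$ with probability $q$, and $0$ otherwise.

We call the rare rewards *jackpots*. Arm $1$ is optimal and $\Delta_2 \in [q/2, q]$.

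**Lemma 1.** *There is an absolute constant $c_1 > 0$ such that any jackpot instance $P = P(q,J,a)$ satisfies*

1. *$R(P;\theta) \le 2nq^2$ for $\theta \le a^2/\log n$;*
2. *$R(P;\theta) \ge c_1 nq$ for $a^2/q \le \theta \le qJ^2/(2\log n)$;*
3. *$R(P;\theta) \le C\log n$ for $CqJ^2\log n \le \theta \le q$.*

The proof is in Appendix A. In the first range, the policy usually sees only ordinary rewards, and these rank the arms correctly. In the second, it explores enough to find a jackpot of arm $2$, and may then abandon arm $1$ before its jackpot arrives. In the third, it finds the jackpots of both arms.

For $m = \lfloor\sqrt n\rfloor$, $J = 1/\log n$, and $a = qJ/\log n$, all three ranges are non-empty. The regrets are $O(1)$, $\Omega(\sqrt n)$, and $O(\log n)$. So unimodality fails without any averaging over instances.

### 3.2 Traps

**Theorem 2.** *There is an absolute constant $c_0 > 0$ with the following property. Let $1 \le g \le \sqrt{n/\log n}$, $1 \le B \le n^{1/8}$, and*
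$$
v = c_0\left(\frac{ng}{B\log n}\right)^{1/3}, \qquad \theta_b = \frac{v^2}{n} < 1\,.
$$
*Then there is a prior on two $2$-armed instances such that*

1. *$R(\theta) \le g$ for all $\theta \le n^{-2}$;*
2. *$R(\theta) > B\,R(1)$ for all $\theta \in [\theta_b/n,\ \theta_b]$;*
3. *$R(\theta) \ge v/10$ for all $\theta \ge \theta_b$.*

*In particular, every parameter in $\mathcal B(B)$ has Bayes regret at least $v/10$.*

Appendix B contains the proof. The prior mixes a jackpot instance, which forms the barrier, with a deterministic instance whose regret stays of order $v$ for all $\theta \ge \theta_b$.

With $g = B = 1$, gradient flow has regret $\Omega((n/\log n)^{1/3})$ while regret $1$ is available. The theorem also covers discrete iterates that keep the regret below $B\,R(1)$ and never divide $\theta$ by more than $n$ in one step. It does not cover arbitrary steps, which can jump over the barrier.

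Most experiments in [6] use Bernoulli rewards. These also admit a trap, although we only obtain it for tolerance $1$.

**Proposition 3.** *There is a prior on the two Bernoulli instances with means $(n^{-2/3}, 0)$ and $(0.6, 0.4)$ such that $R(\theta) \le C\log n$ for all $\theta \le n^{-3}$, and $R(\theta) \ge n^{1/3}/3$ for all $\theta \in \mathcal B(1)$.*

We prove this in Appendix C.

## 4 Upper Bounds

Now we ask whether other reward distributions, or more arms, can produce worse traps. The answer rests on the following inequality. Let $\Lambda = (120\,K\log n)^2$.

**Theorem 4.** *Take any prior over $K$-armed instances with rewards in $[0,1]$. Let $\theta \le 1$, $0 < \theta' \le \theta/\Lambda$, and $g = 1 + R(\theta')$. Then*
$$
R(\theta) \le Q\left[\min\left\{R(1),\ \sqrt{n\theta}\right\} + \min\left\{\frac{g}{\theta},\ \sqrt{ng}\right\}\right].
$$

Appendix D gives an informal argument and then the proof. The first minimum pays for exploration, and the second for abandoning the good arms. Abandonment can be likely when $\theta < 1$, so we cannot bound its probability by concentration alone. We charge it to the regret at $\theta'$ instead.

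The terms $\sqrt{n\theta}$ and $g/\theta$ are equal at $\theta = (g^2/n)^{1/3}$, where both are $(ng)^{1/3}$. This leads to a converse of Theorem 2.

**Theorem 5.** *Take any prior over $K$-armed instances with rewards in $[0,1]$. Let $g \ge 1$, and suppose that $R(\theta_*) \le g$ and $R(\Lambda\theta_*) \le g$ for some $\theta_* > 0$. Then $\mathcal B(Q)$ contains a parameter with Bayes regret at most $Q\,(ng)^{1/3}$.*

The proof is in Appendix E. The priors in Theorem 2 satisfy the assumption, because all small parameters are good. So for fixed $K$ and tolerance $Q$, the two theorems match up to logarithmic factors. Note that Theorem 5 describes the basin. It does not say that GradBand converges to the best point in it.

## 5 Regret Landscapes

The same tools determine which sequences of wells and barriers are possible. We say that $(\rho_1,\dots,\rho_k) \in [0,1]^k$ is *realizable with $K$ arms* if there are constants $u_1 > \dots > u_k \ge 0$, and a prior for each $n$, such that $R(n^{-u_j}) = n^{\rho_j + o(1)}$ for all $j$. The parameters $n^{-u_j}$ increase with $j$.

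**Theorem 6.** *If $(\rho_1,\dots,\rho_k) \in [0,1]^k$ is realizable with some fixed number of arms, then*
$$
2\rho_j \le 1 + \rho_i \quad \text{for all } i < j\,.
$$
*Conversely, any sequence in $[0,1]^k$ that satisfies these inequalities is realizable with $2$ arms.*

*More precisely, let $r_1,\dots,r_k \in [\log n, n]$ satisfy $r_j^2 \le n r_i$ for all $i < j$, and let $\theta_j = n^{2(j-k-1)}$. Then there is a uniform prior on $k$ jackpot instances such that $c\,r_j/k \le R(\theta_j) \le C r_j$ for all $j$.*

This is also proved in Appendix E. Every sequence in $[0,1/2]^k$ satisfies the inequalities. Thus, between constant and $\sqrt n$ regret, wells and barriers can have any exponents in any order.

## 6 Related Work

The closest work is Boutilier et al. [6], whose open question motivates ours. Kveton et al. [12] extend its concavity theorem to explore-then-commit with finitely many contexts. Min et al. [17] tune Thompson sampling by policy gradients. Hsu et al. [11] observe unimodal Bayes regret for tuned UCB and Thompson sampling, and analyze ternary search under this assumption. Our results show that the assumption can fail for SoftElim, but do not address their policies.

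Sharma and Suggala [19] point out that concavity need not hold in bandit tuning, and that the regret of UCB with Bernoulli rewards is piecewise constant in its parameter. They bound the sample complexity of global empirical minimization. We know of no earlier bounds on the depth of the traps, or the height of the barriers, for SoftElim.

Global convergence of softmax policy gradients is known for tabular parameterizations [1, 16]. Bhandari and Russo [4] show that restricted policy classes can have suboptimal local optima. Policy gradient has also been analyzed as a bandit algorithm in its own right [13]. There the parameters change within a run, while here they are fixed in each run.

The sampling rule at $\theta = 1$ is due to Maillard [15], and is closely related to the policy of Honda and Takemura [10]. Bian and Jun [5] and Qin et al. [18] analyze such rules when the amount of exploration suffices for the reward distributions. Theorem 4 also covers parameters where it does not. Failures caused by underestimating the best arm are well known [3, 8], and Lemma 1 and Proposition 3 use this mechanism. The new feature in Lemma 1 is that more exploration triggers the failure.

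We borrow three proof ideas. Lemma 7 is the duality argument for random walks [9, Chapter XII]. Lemma 8 compares the pull probabilities of two arms, as in [2, 6]. Lemma 9 is a weak form of the inequality of Davis [7]. We prove all three in Appendix F.

## 7 Conclusions

The guarantee that [6] proves for explore-then-commit does not extend to SoftElim over arbitrary priors. Gradient flow can lose a factor of $\tilde\Omega(n^{1/3})$ with two arms, two instances, and one parameter. Under the conditions of Theorem 5, the worst-case regret in the basin is $(ng)^{1/3}$ up to logarithmic factors.

Our priors depend on $n$. Among finitely supported priors this is unavoidable, since any fixed one has $R(1) = O(\log n)$ by (2). The traps do not obstruct a global search over $\log\theta$, which suggests using one before any local tuning.

Two questions remain open. The first is whether barriers lower than the tolerance $Q$ can trap exact gradient flow at a regret polynomially above $(ng)^{1/3}$. The second is what happens when all good parameters lie within a factor of less than $\Lambda$ of each other.

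## A Proof of Lemma 1

**Claim 1.** The first reward of arm $2$ is $0$ with probability $1-q$. Then $S_2 \ge 2a^2 \ge 2\theta\log n$ until the arm is pulled again. By (1), this ever happens with probability at most $1/n$. Hence $N_2(\theta) \le 2 + nq \le 2nq$, and the claim follows from $\Delta_2 \le q$.

**Claim 2.** Let $E_1$ be the event that the first $36m$ rewards of arm $1$ equal $a$. Its probability is $(1-1/m)^{36m} \ge 4^{-36}$.

Let $\tau$ be the index of the first jackpot of arm $2$, and let $G_u$ count the jackpots among its next $u$ rewards. Let $E_2$ be the event that $\tau \le m$ and $G_u \ge (qu-3)/4$ for all $u \ge 0$. The process $2^{-G_u}(1-q/2)^{-u}$ is a non-negative martingale with mean $1$. It exceeds $2^{3/4}$ whenever $G_u < (qu-3)/4$. By the maximal inequality,
$$
\mathbb P(E_2) \ge (1 - e^{-1})(1 - 2^{-3/4}) \ge 1/4\,.
$$
On $E_2$, we have $1 + G_u \ge q(\tau+u)/4$. That is, $x_{2,t} \ge qJ/4$ for all $t \ge \tau$.

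The two events are independent. Fix any rewards in $E_1 \cap E_2$. While $T_2 < \tau$ and $T_1 \le 36m$, we have $S_2 \le 2a^2m \le 2\theta$, and so $p_2 \ge 1/(1+e^2) \ge 1/9$. The expected number of pulls of arm $1$ in these rounds is therefore at most $8m$. By Markov's inequality, with probability at least $3/4$, arm $2$ reveals its jackpot while $T_1 \le 32m + 1$.

In any later round with $T_1 = 36m$,
$$
S_1 \ge 72m\,(qJ/4 - a)^2 \ge qJ^2 \ge 2\theta\log n\,.
$$
So $T_1$ goes beyond $36m$ with probability at most $1/n$. Altogether, arm $2$ is pulled at least $n - 36m \ge n/2$ times with probability at least an absolute constant. The claim follows from $\Delta_2 \ge q/2$.

**Claim 3.** Let $s_1 = \lceil C_1 m\log n\rceil$ for a large constant $C_1 \ge 64$. By Chernoff bounds, with probability at least $1 - 1/n$,
$$
x_{1,s} \ge 3q/4\,, \qquad x_{2,s} \le 5qJ/4 \le 5q/8 \qquad \text{for all } s_1 \le s \le n\,.
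$$
Fix such rewards and consider the rounds with $T_2 \ge s_1$.

If $T_1 < s_1$, then $S_1 \le 2s_1(5qJ/4)^2 \le \theta$, and so $p_2 \le e\,p_1$. These rounds contribute at most $e s_1$ expected pulls of arm $2$. If $T_1 \ge s_1$, then $S_2 \ge 2s_1(q/8)^2 \ge 2\theta\log n$. These rounds contribute at most $1/n$. Hence $N_2(\theta) \le Cm\log n$, and we multiply by $\Delta_2 \le q$. $\square$

## B Proof of Theorem 2

The assumptions on $g$ and $B$ give
$$
c_0\,n^{7/24}(\log n)^{-1/3} \le v \le c_0\sqrt{n/\log n}\,.
$$
In particular, $\theta_b \ge n^{-1/2}$. We take $c_0 \le 1/4$ and set
$$
m = \left\lfloor \frac{1}{8\theta_b\log n}\right\rfloor, \qquad q = \frac1m\,, \qquad J = \frac12\,, \qquad a = \sqrt{\frac{q\theta_b}{n}}\,.
$$
Then $2 \le m \le n/72$, $8\theta_b\log n \le q \le 16\theta_b\log n$, and $a \le q/16$. So $P_1 = P(q,J,a)$ is a valid jackpot instance. Let $P_2$ have deterministic rewards $d = v/n$ and $0$. The prior puts mass
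$$
w = \frac{3Bv}{c_1nq} \le \frac{3B}{8c_1v\log n} \le \frac1{10}
$$
on $P_1$, and the rest on $P_2$.

**Claim 1.** Both $a^2/\log n$ and $d^2/\log n$ are at least $n^{-2}$. So for $\theta \le n^{-2}$, the first claim of Lemma 1 applies to $P_1$, and (1) gives $R(P_2;\theta) \le 2d \le 1/2$. Therefore,
$$
R(\theta) \le 2wnq^2 + \frac12 = \frac{6Bvq}{c_1} + \frac12 \le \frac{96\,Bv^3\log n}{c_1n} + \frac12 = \frac{96\,c_0^3}{c_1}\,g + \frac12\,.
$$
This is at most $g$ when $c_0^3 \le c_1/192$.

**Claim 2.** By (2),
$$
w\,R(P_1;1) \le \frac{Cw\log n}{q} \le \frac{CBn}{v^3\log n} = \frac{CB^2}{c_0^3\,g} \le \frac{Cn^{1/4}}{c_0^3} \le v\,.
$$
Also $R(P_2;1) \le nd = v$, and so $R(1) \le 2v$. The interval $[\theta_b/n, \theta_b]$ lies in the second range of Lemma 1. On this interval, $R(\theta) \ge wc_1nq = 3Bv > B\,R(1)$.

**Claim 3.** In $P_2$, we always have $S_2 \le 2nd^2 = 2\theta_b$. For $\theta \ge \theta_b$, this gives $p_2 \ge 1/9$. Thus $R(\theta) \ge (1-w)\,nd/9 \ge v/10$. $\square$

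## C Proof of Proposition 3

Let $q = n^{-2/3}$. Let $P_1$ have means $(q,0)$ and $P_2$ have means $(0.6,0.4)$.

**Instance $P_1$.** Arm $1$ is always a leader, and so
$$
\frac12 - \frac{S_2}{4\theta} \le p_2 = \frac{1}{1+\exp[S_2/\theta]} \le \frac12\,.
$$
By Chernoff bounds, two statements hold together with probability at least $1 - n^{-2}$. First, $x_{1,s} \le 2q + C(\log n)/s$ for all $s \le n$. Second, $T_1 \ge t/4$ in every round $t \ge C\log n$. Then in every round $t$,
$$
S_2 \le 2t\,x_{1,T_1}^2 \le C\left(tq^2 + t^{-1}\log^2 n\right),
$$
where we use $x_{1,T_1} \le 1$ for $t < C\log n$. So the expected sum of $S_2$ over all rounds is at most $C(n^2q^2 + \log^3 n) \le C/q$. It follows that, for all $\theta$,
$$
n^{1/3}/2 - C/\theta \le R(P_1;\theta) \le n^{1/3}/2\,. \tag{3}
$$

Now let $\theta \le n^{-3}$. The arms are equally likely until arm $1$ first pays $1$. These rounds contribute at most $1/q$ expected pulls of arm $2$. Afterwards, $S_2 \ge 2n^{-2}$ and $p_2 \le e^{-2n}$. Hence $R(P_1;\theta) \le 2$.

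**Instance $P_2$.** Let $\theta_b = 0.04/\log n$. The first reward of arm $1$ is $0$ with probability $0.4$. Then $S_1 \ge 2\theta_b\log n$ as long as $T_1 = 1$ and the average of arm $2$ exceeds $0.2$. By (1) and Lemma 7 with $\varepsilon = 0.2$, we get $N_2(\theta_b) \ge 0.4\,(0.2n - 2)$. So $R(P_2;\theta_b) \ge n/100$. On the other hand, $R(P_2;1) \le C\log n$ by (2).

**The prior.** Put mass $w = C_2(\log n)/n$ on $P_2$. By (3),
$$
R(\theta_b) - R(1) \ge w\,(n/100 - C\log n) - C\log n\,,
$$
which is positive for a large constant $C_2$. Thus $\mathcal B(1) \subseteq (\theta_b,\infty)$, where (3) gives $R(\theta) \ge n^{1/3}/3$. For $\theta \le n^{-3}$, we have $R(\theta) \le 2 + wn \le C\log n$. $\square$

## D Proof of Theorem 4

Here and in Appendix F, $\ell = 5\log n$. A run with parameter $\theta$ is *regular* if every pull after initialization, of any arm $j$, satisfies
$$
x_{j,T_j} \ge M - \sqrt{\theta\ell/T_j}\,.
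$$
By (1), for any fixed rewards, a run is regular with probability at least $1 - n^{-8}$.

### D.1 Informal Analysis

Fix an arm $i$ with gap $\Delta$, and ignore factors of $K$ and $\log n$. Arm $i$ can take over only if the averages of the good arms dip below its own.

If a good arm has variance above $\max\{\theta,\Delta\}$, it is likely to have an early dip that stops it at parameter $\theta'$. If its variance is lower, it can be stopped at parameter $\theta$ only within its first $1/\max\{\theta,\Delta\}$ pulls.

During those pulls, parameter $\theta$ gives arm $i$ about $1/\max\{\theta,\Delta\}$ attempts to take over, while $\theta'$ gives it at least one. So abandonment costs at most $1/\max\{\theta,\Delta\}$ times more at $\theta$ than at $\theta'$. Without a dip, we only pay $\theta/\Delta$ for exploration.

### D.2 Reduction to One Arm

Fix an instance $P$ and an arm $i$ with gap $\Delta > 0$. Let $R' = R(P;\theta')$. We prove below that
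$$
\Delta N_i(\theta) \le Q\left(\frac{\theta}{\Delta} + \frac{1+R'}{\max\{\theta,\Delta\}}\right). \tag{4}
$$
Since also $\Delta N_i(\theta) \le n\Delta$, this yields
$$
\Delta N_i(\theta) \le Q\left[\min\left\{n\Delta, \frac\theta\Delta\right\} + \min\left\{\frac{1+R'}{\theta},\ \sqrt{n(1+R')}\right\}\right].
$$
The first minimum is at most $\sqrt{n\theta}$. By Lemma 11, it is also at most $Q\Delta N_i(1)$. We sum over arms, average over the prior, and apply Jensen's inequality to obtain Theorem 4.

To prove (4), define
$$
A = 576K^2\ell\,, \qquad \varepsilon = \max\{\Delta,\ \theta/A\}\,, \qquad s_0 = 64A/\varepsilon\,.
$$
Then $\Lambda = A\ell$, and so $\theta'\ell \le \theta/A \le \varepsilon \le 1$. Moreover, $1/\varepsilon \le A/\max\{\theta,\Delta\}$.

Arm $i$ is pulled at least once, and thus $R' \ge \Delta$. If $n \le 2Ks_0$, then $\Delta N_i(\theta) \le 2Ks_0R'$ and (4) holds. From now on, $n > 2Ks_0$.

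We call arm $j$ *good* if $\mu_j \ge \mu_i + \Delta/2$. A good arm is *noisy* if $\sigma_j^2 \ge 288K^2\varepsilon$, and *quiet* otherwise. For quiet arms $j$, define the levels
$$
y_j = \min_{1 \le s \le s_0}\left(x_{j,s} + \sqrt{\theta/s}\right), \qquad y_* = \max\left\{\mu_i - \varepsilon,\ \max_{j \text{ quiet}} y_j\right\}.
$$
If no arm is quiet, $y_* = \mu_i - \varepsilon$. Finally, for a fixed level $y$, let
$$
\tau(y) = \min\{t \ge 1 : x_{i,t} \le y\}\,, \qquad \varphi(y) = \mathbb E[\min\{\tau(y), n\}]\,. \tag{5}
$$
We bound the regret at $\theta'$ from below, and the regret at $\theta$ from above, using $\mathbb E[\varphi(y_*)]$.

### D.3 Lower Bound at $\theta'$

Fix a noisy arm $j$. Let $W_s = s(x_{j,s} - \mu_j)$, and let $\nu$ be the first time that this walk leaves $(-1, 8K)$. Then $W_\nu \in [-2, 8K+1]$ and $\mathbb E[W_\nu] = 0$. So the walk exits at the top with probability at most $1/(4K)$. Moreover,
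$$
\sigma_j^2\,\mathbb E[\nu] = \mathbb E[W_\nu^2] \le 2(8K+1) \le 18K\,.
$$
Hence $\mathbb E[\nu] \le 1/(16K\varepsilon)$ and $\mathbb P(\nu > 1/(4\varepsilon)) \le 1/(4K)$.

So with probability at least $1 - 1/(2K)$, there is $s \le 1/(4\varepsilon) \le s_0$ such that $x_{j,s} \le \mu_j - 1/s$. For this $s$, we have $\theta'\ell \le \varepsilon \le 1/(4s)$, and therefore
$$
x_{j,s} + \sqrt{\theta'\ell/s} \le \mu_j - \frac1{2s} \le \mu_i + \Delta - 2\varepsilon \le y_*\,.
$$
Let $H$ be the event that every noisy arm has an $s \le 1/(4\varepsilon)$ with $x_{j,s} \le \mu_j - 1/s$. Then $\mathbb P(H) \ge 1/2$, and $H$ is independent of the rewards of arm $i$ and of the quiet arms.

Since $\theta'\ell \le \theta$, every quiet arm also has an $s \le s_0$ with $x_{j,s} + \sqrt{\theta'\ell/s} \le y_*$.

Consider a regular run with parameter $\theta'$ on event $H$. If arm $i$ is pulled fewer than $\tau(y_*)$ times, then $M > y_*$ in all rounds. By regularity, no good arm is then pulled more than $s_0$ times. So in any case, the arms that are not good are pulled at least
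$$
\min\{\tau(y_*),\ n - Ks_0\} \ge \tfrac12\min\{\tau(y_*), n\}
$$
times. Each such pull costs at least $\Delta/2$. Hence $R' \ge (\Delta/2)\,(\mathbb E[\varphi(y_*)]/4 - n^{-7})$. Together with $R' \ge \Delta$, this gives
$$
\Delta\,\mathbb E[\varphi(y_*)] \le 9R'\,. \tag{6}
$$

### D.4 Upper Bound at $\theta$

By Bernstein's inequality, with probability at least $1 - n^{-3}$, all quiet arms $j$ satisfy
$$
\mu_j - x_{j,s} \le \sqrt{2\sigma_j^2\ell/s} + \ell/s \le 2\sqrt{A\varepsilon/s} \qquad \text{for all } s_0 < s \le n\,. \tag{7}
$$
Fix any rewards of the quiet arms that satisfy (7). This fixes $y_*$. Let $\bar N$ be the conditional expected number of pulls of arm $i$ at parameter $\theta$. There are three cases.

**Case 1: $y_* = \mu_i - \varepsilon$.** By Lemma 7, $\bar N \le n \le \varphi(y_*)/\varepsilon$.

In the other two cases, $y_* = y_j > \mu_i - \varepsilon$ for some quiet arm $j$.

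**Case 2: $\varepsilon = \Delta$.** First consider the pulls of arm $i$ made while $T_j > s_0$. By (7), $M \ge \mu_j - \Delta/4 \ge \mu_i + \Delta/4$ in these rounds. With probability at least $1 - 1/n$, the run is regular and $x_{i,t} \le \mu_i + \sqrt{\ell/t}$ for all $t \le n$. Then each such pull has $\Delta/4 \le 2\sqrt{\ell/T_i}$. So their expected number is at most $C\ell/\Delta^2$.

Now let $T'$ be the number of pulls of arm $i$ made while $T_j \le s_0$, including the initial one. We cut the reward sequence of arm $i$ into blocks. Let $t_0 = 0$, and let $t_{r+1}$ be the first $t > t_r$ such that rewards $t_r+1,\dots,t$ have average at most $y_*$. Then
$$
T' \le \sum_{r \ge 0} \mathbb 1\{t_r < T'\}\,\min\{t_{r+1} - t_r,\ n\}\,.
$$
The event $t_r < T'$ is determined by the first $t_r$ rewards of arm $i$, the rewards of the other arms, and the randomness of the policy. Given these, the next block length is distributed as $\tau(y_*)$. Therefore,
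$$
\mathbb E[T'] \le \varphi(y_*)\ \mathbb E\big[\,|\{r \ge 0 : t_r < T'\}|\,\big]\,.
$$
If $r \ge 1$ and $t_r < T'$, then arm $i$ is pulled in a round with $T_i = t_r$ and $T_j \le s_0$. In that round,
$$
x_{i,T_i} \le y_j \le x_{j,T_j} + \sqrt{\theta/T_j}\,.
$$
By Lemma 8, the expected number of such pulls is at most $C\ell s_0$. In total,
$$
\bar N \le C\ell s_0\,\varphi(y_*) + C\ell/(\Delta\varepsilon)\,.
$$

**Case 3: $\varepsilon = \theta/A > \Delta$.** We claim that
$$
x_{j,s} \ge \mu_i + \Delta/2 - 13\sqrt{\theta/s} \qquad \text{for all } s \le n\,. \tag{8}
$$
For $s > s_0$, this follows from (7) and $A\varepsilon = \theta$. For $s \le s_0$, we have $\varepsilon \le 8\sqrt{\theta/s}$ and
$$
x_{j,s} \ge y_j - \sqrt{\theta/s} > \mu_i - \varepsilon - \sqrt{\theta/s} \ge \mu_i + \Delta/2 - 3\varepsilon/2 - \sqrt{\theta/s}\,,
$$
which again gives (8). By Lemma 10, $\Delta\bar N \le C(\ell^4\theta/\Delta + \ell)$.

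We add the three bounds, average over the rewards of the quiet arms, and apply (6). The failure of (7) contributes at most $n^{-2}$. The result is
$$
\Delta N_i(\theta) \le C\ell s_0R' + C\ell/\varepsilon + C\ell^4\theta/\Delta\,,
$$
which implies (4). $\square$

## E Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Let $v = (ng)^{1/3}$. The parameter $\theta = 1$ suffices in three cases:

- If $g \ge \sqrt n$, then $R(1) \le Q\sqrt n \le Qv$ by (2).
- If $g < \sqrt n$ and $\Lambda\theta_* \ge 1$, then (2) and Lemma 11 give $R(1) \le Q\,R(\Lambda\theta_*) \le Qg \le Qv$.
- If $R(1) \le v$, there is nothing to prove.

So let $g < \sqrt n$, $\Lambda\theta_* < 1$, and $R(1) > v$. Then $g < v$, and $\theta_1 = \max\{\Lambda\theta_*,\ g/v\}$ is less than $1$. For any $\theta \in [\theta_1,1]$, Theorem 4 with $\theta' = \theta_*$ gives
$$
R(\theta) \le Q\left(\min\{R(1), \sqrt{n\theta}\} + 2v\right) \le 3Q\,R(1)\,.
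$$
Thus $\theta_1 \in \mathcal B(3Q)$. If $\theta_1 = \Lambda\theta_*$, then $R(\theta_1) \le g \le v$. Otherwise $\sqrt{n\theta_1} = v$, and the display gives $R(\theta_1) \le 3Qv$. $\square$

**Proof of Theorem 6.** Suppose that a sequence is realizable with a fixed $K$, and let $i < j$. For large $n$, we have $n^{-u_i} \le n^{-u_j}/\Lambda$. By Theorem 4,
$$
R(n^{-u_j}) \le 2Q\sqrt{n\,(1 + R(n^{-u_i}))}\,.
$$
Since $\rho_i \ge 0$ and $Q = n^{o(1)}$, we get $2\rho_j \le 1 + \rho_i$.

For the converse, it suffices to prove the last statement and apply it to $r_j = \max\{n^{\rho_j}, \log n\}$. Let
$$
m_j = \max\{2, \lfloor n/r_j\rfloor\}\,, \qquad q_j = \frac1{m_j}\,, \qquad a_j = \sqrt{q_j\theta_j}\,, \qquad J_j = \frac{a_j\log n}{q_j}\,.
$$
Then $r_j/2 \le nq_j \le 2r_j$. Also $m_j \le n/72$, $a_j \le q_jJ_j/8$, and $J_j^2 = \theta_j m_j\log^2 n \le 1/4$. So $P_j = P(q_j,J_j,a_j)$ is a valid jackpot instance. We apply Lemma 1 to it at each $\theta_i$.

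- If $i < j$, then $\theta_i \le \theta_j/n^2 \le a_j^2/\log n$. So $R(P_j;\theta_i) \le 8r_j^2/n \le 8r_i$.
- If $i = j$, then $\theta_i = a_j^2/q_j = q_jJ_j^2/\log^2 n$. So $c_1r_i/2 \le R(P_j;\theta_i) \le nq_j \le 2r_i$.
- If $i > j$, then $Cq_jJ_j^2\log n = C\theta_j\log^3 n \le \theta_i \le n^{-2} \le q_j$. So $R(P_j;\theta_i) \le C\log n \le Cr_i$.

Averaging over $j$ proves the statement. $\square$

## F Technical Lemmas

**Lemma 7.** *Let $\varphi$ be defined by (5) for any arm $i$. Then $\varphi(\mu_i - \varepsilon) \ge \varepsilon n$ for all $\varepsilon \in (0,1]$.*

*Proof.* Let $y = \mu_i - \varepsilon$. If $y < 0$, then $\varphi(y) = n$. Otherwise the walk $W_t = t(x_{i,t} - y)$, with $W_0 = 0$, has increments at most $1$ with mean $\varepsilon$. Call $t \ge 1$ a record if $W_t > W_u$ for all $0 \le u < t$. A record raises the running maximum by at most $1$, and so $W_n$ is at most the number of records up to time $n$. By reversing the first $t$ increments, $t$ is a record with probability $\mathbb P(\tau(y) > t)$. Hence
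$$
\varepsilon n = \mathbb E[W_n] \le \sum_{t=1}^n \mathbb P(\tau(y) > t) \le \varphi(y)\,. \qquad\square
$$

We say that a pull of arm $i$ after initialization is *paced* by arm $j \ne i$ if $x_{i,T_i} \le x_{j,T_j} + 13\sqrt{\theta/T_j}$ in that round.

**Lemma 8.** *Fix arms $i \ne j$ and all rewards. With probability at least $1 - n^{-4}$, for all $s \le n$ simultaneously, at most $C\ell s$ pulls of arm $i$ paced by arm $j$ are made while $T_j \le s$.*

*Proof.* At most $2s$ of these pulls have $T_i < 2T_j$. Now take a round where a pull of arm $i$ would be paced and $T_i \ge 2T_j$. Then
$$
S_j \le 2T_j\left(M - x_{i,T_i} + 13\sqrt{\theta/T_j}\right)^2 \le 4T_j(M - x_{i,T_i})^2 + 676\,\theta \le S_i + 676\,\theta\,.
$$
So, given that arm $i$ or arm $j$ is pulled in this round, it is arm $j$ with probability at least an absolute constant $c$. For a fixed value of $T_j$, the probability that $k$ such pulls of arm $i$ occur before $T_j$ increases is at most $(1-c)^k$. We take $k = \lceil \ell/c\rceil$ and apply the union bound over the values of $T_j$. $\square$

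**Lemma 9.** *Let $Z_t$ be a random walk with $Z_0 = 0$, whose increments are in $[-1,1]$, are independent of the past, and have mean $0$ and variance $\sigma^2$. For any stopping time $T \le n$,*
$$
\sigma\,\mathbb E[\sqrt T] \le 1 + 3\,\mathbb E[Z_T^+]\log n\,.
$$

*Proof.* Let $z = \mathbb E[Z_T^+]$, so that $\mathbb E|Z_T| = 2z$. For $\lambda \ge 1$, let $\nu$ be the minimum of $T$ and the first time that $|Z_t| \ge \lambda$. Then $\mathbb E|Z_\nu| \le 2z$, and thus $\mathbb P(\nu < T) \le 2z/\lambda$. Also,
$$
\sigma^2\,\mathbb E[\nu] = \mathbb E[Z_\nu^2] \le (\lambda+1)\,\mathbb E|Z_\nu| \le 4\lambda z\,.
$$
Hence $\mathbb P(\sigma\sqrt T \ge \lambda) \le \mathbb P(\nu < T) + \mathbb P(\sigma^2\nu \ge \lambda^2) \le 6z/\lambda$. We integrate over $\lambda \in [1,\sqrt n]$. $\square$

The next lemma bounds the cost of exploration. The bound does not depend on the variance of arm $i$, which may be much larger than $\theta$.

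**Lemma 10.** *Let arm $i$ have gap $\Delta > 0$. Fix the rewards of all other arms, and suppose that some arm $j \ne i$ satisfies (8). Let $T$ be the total number of pulls of arm $i$ at parameter $\theta$. Then $\Delta\,\mathbb E[T] \le C(\ell^4\theta/\Delta + \ell)$.*

*Proof.* Write $\delta = \Delta/2$ and $\sigma = \sigma_i$. Let
$$
Z_t = t(\mu_i - x_{i,t})\,, \qquad D_t = Z_t + \delta t\,, \qquad Z_0 = D_0 = 0\,.
$$
Given the randomness of the policy, the event $T > t$ depends only on the first $t$ rewards of arm $i$. So $T$ is a stopping time for $Z$.

Let $E$ be the event that the run is regular, the conclusion of Lemma 8 holds, and
$$
Z_t - Z_u \le \sigma\sqrt{2\ell(t-u)} + \ell \qquad \text{for all } 0 \le u < t \le n\,. \tag{9}
$$
By Bernstein's inequality and the union bound, $\mathbb P(E) \ge 1 - 3n^{-3}$. We claim that on $E$,
$$
Z_T + \frac{\delta T}{2} \le U := \frac{\sigma\sqrt T}{6\ell} + C\ell^2\sqrt{\theta T} + 2\ell\,. \tag{10}
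$$
The left side equals $D_T - \delta T/2$. Let $t = T - 1$ and note that $D_T \le D_t + 1$. So (10) holds if $D_t \le 0$.

Suppose that $D_t > 0$. Let $u$ be the last index before $t$ with $D_u \le 0$, and let $s$ be the value of $T_j$ at the last pull of arm $i$. For $u < r \le t$, we have $x_{i,r} < \mu_i + \delta$. By (8), the pull of arm $i$ made when $T_i = r$ is paced by arm $j$. Hence $t - u \le C\ell s$. We split on the length $t-u$.

If $t - u \le t/(72\ell^3)$, then (9) gives
$$
D_t \le D_t - D_u \le \frac{\delta t}{2} + \frac{\sigma\sqrt t}{6\ell} + \ell\,.
$$
Otherwise $s \ge t/(C\ell^4)$. The last pull satisfies $x_{i,t} \ge x_{j,s} - \sqrt{\theta\ell/t}$ by regularity. Together with (8),
$$
D_t \le 13\,t\sqrt{\theta/s} + \sqrt{\theta\ell t} \le C\ell^2\sqrt{\theta t}\,.
$$
This proves (10) in both cases.

Outside $E$, the left side of (10) is at most $2n$. Let $\bar U = \mathbb E[U] + 1$. Since $U \ge 0$ and $\mathbb E[Z_T] = 0$, we get
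$$
\mathbb E[Z_T^+] \le \bar U\,, \qquad \delta\,\mathbb E[T]/2 \le \bar U\,.
$$
By Lemma 9 and Jensen's inequality,
$$
\bar U \le \frac{1 + 3\ell\bar U}{6\ell} + C\ell^2\sqrt{\theta\,\mathbb E[T]} + 2\ell + 1\,.
$$
The coefficient of $\bar U$ on the right is $1/2$, and so
$$
\delta\,\mathbb E[T] \le 2\bar U \le C\left(\ell^2\sqrt{\theta\,\mathbb E[T]} + \ell\right).
$$
Solving for $\mathbb E[T]$ gives the lemma. $\square$

**Lemma 11.** *For any instance, any $\theta \ge 1$, and any arm $i$ with gap $\Delta > 0$, we have $N_i(\theta) \ge \min\{n, \Delta^{-2}\}/Q$.*

*Proof.* Let $\lambda = \log(8K(1 + \log_2 n))$. We apply Hoeffding's maximal inequality to each arm $j$ and each range $2^r \le s < 2^{r+1}$. The bound $|x_{j,s} - \mu_j| \le \sqrt{\lambda/s}$ fails somewhere in the range with probability at most $2e^{-\lambda}$. So it holds for all $j$ and all $s \le n$ with probability at least $3/4$. Fix such rewards, and let
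$$
\pi = e^{-18\lambda}/K\,, \qquad m = \left\lfloor \min\{\Delta^{-2},\ \pi n/(4K)\}\right\rfloor.
$$
Note that $1/\pi \le Q$. If $m \le 1$, the lemma follows from $N_i(\theta) \ge 1$. So let $m \ge 2$, which implies $n \ge 2K$.

Take a round after initialization with $T_i < m$. If some leader has fewer than $m$ pulls, it is pulled with probability at least $1/K$. Otherwise,
$$
S_i \le 2T_i\left(\Delta + 2\sqrt{\lambda/T_i}\right)^2 \le 18\lambda\,,
$$
and arm $i$ is pulled with probability at least $\pi$ by (1). In both cases, $\sum_j \min\{T_j, m\}$ increases with probability at least $\pi$. So the expected number of such rounds is at most $Km/\pi \le n/4$.

If arm $i$ ends with fewer than $m$ pulls, there are $n - K \ge n/2$ such rounds. By Markov's inequality, this has probability at most $1/2$. Hence $N_i(\theta) \ge 3m/8$. $\square$
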